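\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\toD}{\overset{D}{\to}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Pivotal Limits for Self-normalized Kernel Tests\\ via a Pathwise Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short proof of the theorem of Ghoshal and Shao that their
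kernel tests for goodness-of-fit, a change point and independence have pivotal null
limits for strongly mixing time series. One pathwise inequality for partial sums
replaces the theory of near epoch dependent arrays in Hilbert space. We quote no
central limit theorem, and the only fact about mixing sequences that the proof needs is
Davydov's covariance inequality for real random variables. The three statistics are
then treated together, as scale-free functions of one real path. The same path gives
the local power. We also show that a nondegeneracy condition, implicit in the original
proof, holds under the mixing conditions unless an observed series is constant.
\end{abstract}

\section{Introduction}

A test for dependent data must account for an unknown long-run covariance.
Self-normalization (SN, hereafter) does so with a denominator that carries the same
unknown scale as the numerator; see \citet{lobato}, \citet{shao} and, for change
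points, \citet{shaozhang}. \citet{gs} (GS, hereafter) bring SN to hypotheses about whole
distributions. They map the data into a reproducing kernel Hilbert space (RKHS), learn
a direction from one part of the sample, and apply SN to the projections of the
remaining part. Their main result is that the statistics have pivotal null limits under
a functional central limit theorem (FCLT), and hence under moment and strong mixing
conditions. It consists of their Theorems 3.1, 3.3 and 3.5(1) and their Propositions 1
and 3.

The proof in GS has two stages. They first obtain the FCLT by verifying the five
conditions of a theorem of \citet{chenwhite} on Hilbert-valued near epoch dependent
arrays. This uses two lemmas of \citet{dehling} and, for the independence test, a second
FCLT from \citet{stw}. They then expand the goodness-of-fit and change point statistics
separately, find the limit of each, condition on the direction, and rescale time inside
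the resulting integrals.

In this article, we shorten both stages. For the first, we bound the squared excess of
the maximal partial sum over a level by a double sum of inner products. Each term is
controlled by Davydov's inequality. This one bound gives tightness, uniform
integrability, and the negligibility of the estimated means in the independence test.
No Gaussian approximation is needed, because a continuous limit with independent
increments is automatically Gaussian. For the second stage, we identify the limit of the
projected partial sums \emph{before} forming any statistic. It is a positive random
multiple of a standard Brownian motion, and the statistics ignore positive multiples.
The whole proof of the main result is in Appendix~\ref{app:fclt} and
Section~\ref{app:null}.

The ingredients have a history. Conditioning on the direction is the idea used by GS and,
earlier, by \citet{gws} and \citet{zhangshao}, following \citet{kimramdas} for
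independent data; see \citet{xie} for a recent extension of the method. We keep this
idea and apply it once, to a linear expression. The summation by parts in our maximal
inequality is the method of \citet{garsia}, adapted to dependent sequences by
\citet{rio} and \citet{dr} and to Hilbert spaces by \citet{dm}. The last paper obtains
the Hilbert-valued FCLT under weaker conditions than ours, through a conditional
central limit theorem. Identifying a limit by its independent increments follows
\citet[Section 19]{billingsley}. Our contribution is the short route through these
ideas, together with the nondegeneracy result.

Section~\ref{sec:method} recalls the tests, Section~\ref{sec:theory} states the results,
and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

We use the following notation. The letter $H$ denotes a separable real Hilbert space, and
$\|\xi\|_q=(\bE\|\xi\|^q)^{1/q}$ for a random element $\xi$ of $H$. Weak convergence in
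the Skorokhod space $D_H[0,1]$ is written $\leadsto$. A Brownian motion in $H$ with
covariance operator $S$ is a continuous process $W$ with $W(0)=0$ and independent
increments, such that $\ip{h}{W(t)-W(s)}\sim\mathcal N(0,(t-s)\ip{Sh}{h})$ for $h\in H$
and $s<t$. The letter $B$ denotes a standard real Brownian motion. We set
$x/0=\infty$ for $x>0$ and $x/0=0$ otherwise.

\section{Methodology}\label{sec:method}

All procedures in this section are those of GS.

\subsection{Review of RKHS}

Let $K$ be a fixed continuous positive-definite kernel on $\mathbb R^p$. Its RKHS
$\cH(K)$ is separable, with $\ip{h}{K(y,\cdot)}=h(y)$ and $\|K(y,\cdot)\|^2=K(y,y)$. A
distribution $P$ with $\int\sqrt{K(y,y)}\,dP(y)<\infty$ has the mean embedding
$\mu_P=\int K(y,\cdot)\,dP(y)$. As in GS, kernels are taken to be characteristic, which
means that $P\mapsto\mu_P$ is injective. We use this only in
Proposition~\ref{prop:nondeg}.

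\subsection{Goodness-of-Fit Testing}\label{sec:gof}

Let $Y_1,\dots,Y_n$ have marginal distribution $P$, and consider $H_0:P=P_0$. Fix
$\eta\in(0,1)$ and put $m_1=\lfloor n\eta\rfloor$ and $N=n-m_1$. With
$E_i=K(Y_i,\cdot)-\mu_{P_0}$, the direction and the projected data are
\[
\hat\mu=\frac1{m_1}\sum_{i=1}^{m_1}E_i,\qquad Z_k=\ip{\hat\mu}{E_{m_1+k}},\quad 1\le k\le N.
\]
Write $Z_{a:b}=Z_a+\dots+Z_b$. The statistic and its reference variable are
\[
U_n=\frac{Z_{1:N}}{\{\sum_{t=1}^N(Z_{1:t}-\frac tNZ_{1:N})^2\}^{1/2}},\qquad
U=\frac{B(1)}{\{\int_0^1(B(s)-sB(1))^2ds\}^{1/2}}.
\]
The test rejects when $\sqrt N\,U_n$ exceeds the $(1-\alpha)$-quantile of $U$.

\subsection{Change Point Testing}

Let $Y_i\sim P_i$, and consider $H_0:P_1=\dots=P_n$. Fix $\eta\in(0,1/2)$ and put
$m_1=\lfloor n\eta\rfloor$ and $N=n-2m_1$. The alternative is a single change after time
$k_0=\lfloor n\eta_0\rfloor$, where $\eta<\eta_0<1-\eta$. Now
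\[
\hat\mu=\frac1{m_1}\sum_{i=1}^{m_1}\{K(Y_i,\cdot)-K(Y_{n+1-i},\cdot)\},\qquad
Z_k=\ip{\hat\mu}{K(Y_{m_1+k},\cdot)},
\]
and the statistic is
\[
G_n=\max_{1\le k<N}\frac{\sqrt N\,(Z_{1:k}-\frac kNZ_{1:N})}
{\{\sum_{t=1}^k(Z_{1:t}-\frac tkZ_{1:k})^2
+\sum_{t=k+1}^N(Z_{t:N}-\frac{N-t+1}{N-k}Z_{k+1:N})^2\}^{1/2}}.
\]
The test rejects when $G_n$ exceeds the $(1-\alpha)$-quantile of
\[
G=\sup_{0\le r\le1}\frac{B(r)-rB(1)}
{\{\int_0^r(B(s)-\frac srB(r))^2ds
+\int_r^1(B(1)-B(s)-\frac{1-s}{1-r}(B(1)-B(r)))^2ds\}^{1/2}}.
\]

\subsection{Testing Independence between Two Time Series}

Here $H_0$ says that the stationary series $\{X_i\}$ and $\{Y_i\}$ are independent. Fix a
lag $m\ge0$, kernels $K_1,L_1$ for single observations, and kernels $K_{2m+1},L_{2m+1}$
for windows of $2m+1$ observations. We index the data by $1-m,\dots,n+m$, so our $n$ is
the $n'$ of GS. Define
\[
E_i=\begin{pmatrix}
\{K_1(X_i,\cdot)-\hat\mu_1\}\otimes\{L_{2m+1}((Y_{i-m},\dots,Y_{i+m}),\cdot)-\hat\nu_2\}\\[2pt]
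\{L_1(Y_i,\cdot)-\hat\nu_1\}\otimes\{K_{2m+1}((X_{i-m},\dots,X_{i+m}),\cdot)-\hat\mu_2\}
\end{pmatrix},
\]
where each factor is centered at its average over $1\le i\le n$. Thus $E_i$ lies in the
direct sum of two Hilbert tensor products. Let $\tilde E_i$ be the same expression
centered at the population means, and let $\mathcal C=\bE\tilde E_i$, which is zero under
$H_0$. The test is that of Section~\ref{sec:gof}, applied to these $E_i$.

\section{Asymptotic Theory}\label{sec:theory}

Each problem has a noise sequence $\xi_i$ and a nonrandom signal $d_n$ in a Hilbert
space $H$:
\[
\begin{array}{l|l|l}
\text{Problem}&\xi_i&d_n\\ \hline
\text{goodness-of-fit}&K(Y_i,\cdot)-\mu_P&\sqrt n\,(\mu_P-\mu_{P_0})\\
\text{change point}&K(Y_i,\cdot)-\mu_{P_i}&\sqrt n\,(\mu_{P_1}-\mu_{P_n})\\
\text{independence}&E_i-\mathcal C&\sqrt n\,\mathcal C
\end{array}
\]
Under $H_0$ we have $d_n=0$. Under alternatives the law of the data may depend on $n$.
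Put $M_n(t)=n^{-1/2}\sum_{i=1}^{\lfloor nt\rfloor}\xi_i$.

\begin{assumption}\label{ass}
$M_n\leadsto W$, where $W$ is a Brownian motion in $H$ with covariance operator $S\ne0$.
\end{assumption}

\begin{remark}
This is the FCLT of Assumptions 1--4 in GS. They do not state that $S\neq0$, but they use
it when dividing by $\ip{Su}{u}^{1/2}$. It cannot be omitted: a constant series satisfies
the FCLT with $S=0$, and its statistics are $0/0$. We do not require $S$ to be injective.
\end{remark}

The next proposition has the hypotheses and conclusions of Propositions 1 and 3 of GS.
The strong mixing coefficient $\alpha(k)$ is the supremum of
$|\bP(A\cap A')-\bP(A)\bP(A')|$ over events $A$ determined by the data up to time $0$
and $A'$ determined by the data from time $k$ on.

\begin{proposition}\label{prop:fclt}
Let the data be strictly stationary (jointly, if there are two series), and suppose that
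for some $\delta>0$:
\begin{itemize}
\item[(i)] $\bE K(Y_0,Y_0)^{1+\delta/2}<\infty$; in the independence problem, each of the
four kernels, evaluated on the diagonal at its observation or window, has instead a
finite moment of order $2+\delta$;
\item[(ii)] $\sum_{k\ge1}\alpha(k)^{\delta/(2+\delta)}<\infty$.
\end{itemize}
Then $M_n\leadsto W$, a Brownian motion whose covariance operator is given by the
absolutely convergent series
\begin{equation}\label{eq:S}
\ip{Sx}{y}=\sum_{k\in\mathbb Z}\bE[\ip{\xi_0}{x}\ip{\xi_k}{y}].
\end{equation}
In the independence problem, $\tilde E_k-\mathcal C$ replaces $\xi_k$ in \eqref{eq:S}.
\end{proposition}

Under these conditions, the requirement $S\ne0$ excludes only constant series.

\begin{proposition}\label{prop:nondeg}
Suppose that $H_0$ and the conditions of Proposition~\ref{prop:fclt} hold. If no observed
series is almost surely constant, then $S\neq0$.
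\end{proposition}

\subsection{Limiting Null Distributions}

The main theorem is the following.

\begin{theorem}[\citealp{gs}]\label{thm:null}
Suppose that $H_0$ and Assumption~\ref{ass} hold. Then $\sqrt N\,U_n\toD U$ in the
goodness-of-fit and independence problems, and $G_n\toD G$ in the change point problem.
In particular, these limits hold under the conditions of Proposition~\ref{prop:nondeg}.
\end{theorem}

\subsection{Power under Local Alternatives}

For goodness-of-fit and independence, set
\[
\tau=1-\eta,\qquad u=W(\eta)/\eta,\qquad f(t)=t.
\]
For the change point problem, set
\[
\tau=1-2\eta,\qquad u=\{W(\eta)-W(1)+W(1-\eta)\}/\eta,\qquad f(t)=t\wedge r_0,
\]
where $r_0=(\eta_0-\eta)/\tau$. The next theorem covers Theorems 3.2, 3.4 and 3.5(2) of GS.

\begin{theorem}\label{thm:power}
Suppose that Assumption~\ref{ass} holds.
\begin{enumerate}
\item If $\|d_n\|\to0$, the rejection probability tends to $\alpha$.
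\item If $\|d_n\|\to\infty$, the rejection probability tends to $1$.
\item If $d_n\to d\in H$, then $\sqrt n\,\hat\mu\toD u+d$. The statistic converges in
distribution to $U$ or $G$, respectively, with $B$ replaced by $B+\theta f$, where $B$ is
independent of $u$ and
\[
\theta=\frac{\sqrt\tau\,\ip{u+d}{d}}{\ip{S(u+d)}{u+d}^{1/2}}.
\]
The limit of $\sqrt N\,U_n$ has no atoms, so its rejection probabilities converge as well.
\end{enumerate}
\end{theorem}

\begin{remark}
Part 3 corrects some formulas in GS. Their Theorems 3.2 and 3.5 have $1-\eta$ where
$\theta$ has $\sqrt{1-\eta}$; our factor agrees with Theorem 1 of \citet{zhangshao}. In
their Theorem 3.4, the integral over $[r,1]$ should be the one obtained by substituting
$B+\theta f$ into $G$. Their stated limit of $\sqrt n\,\hat\mu$ omits the shift $d$. Like
GS, we assume the FCLT in the power theorem. We do not revisit their sufficient condition
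for it under alternatives (their Proposition 2).
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The pivotal limits of GS follow from a pathwise maximal inequality and the scale
invariance of the statistics. The form of a statistic enters only through the
deterministic Lemma~\ref{lem:cont}. The proof therefore applies to any other scale-free
function of the projected partial sums with the same continuity property. It does not
cover a kernel chosen from the data, as with the median heuristic, which also lies
outside the theory in GS.

\begin{thebibliography}{99}\small

\bibitem[Billingsley(1968)]{billingsley}
Billingsley, P. (1968). \emph{Convergence of Probability Measures}. Wiley.

\bibitem[Burkholder(1973)]{burkholder}
Burkholder, D. L. (1973). Distribution function inequalities for martingales.
\emph{Ann. Probab.} 1, 19--42.

\bibitem[Chen and White(1998)]{chenwhite}
Chen, X. and H. White (1998). Central limit and functional central limit theorems for
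Hilbert-valued dependent heterogeneous arrays with applications.
\emph{Econometric Theory} 14, 260--284.

\bibitem[Dedecker and Merlev\`ede(2003)]{dm}
Dedecker, J. and F. Merlev\`ede (2003). The conditional central limit theorem in Hilbert
spaces. \emph{Stochastic Process. Appl.} 108, 229--262.

\bibitem[Dedecker and Rio(2000)]{dr}
Dedecker, J. and E. Rio (2000). On the functional central limit theorem for stationary
processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36, 1--34.

\bibitem[Dehling(1983)]{dehling}
Dehling, H. (1983). Limit theorems for sums of weakly dependent Banach space valued
random variables. \emph{Z. Wahrsch. Verw. Gebiete} 63, 393--432.

\bibitem[Doob(1953)]{doob}
Doob, J. L. (1953). \emph{Stochastic Processes}. Wiley.

\bibitem[Ethier and Kurtz(1986)]{ek}
Ethier, S. N. and T. G. Kurtz (1986). \emph{Markov Processes: Characterization and
Convergence}. Wiley.

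\bibitem[Gao et~al.(2023)]{gws}
Gao, H., R. Wang and X. Shao (2023). Dimension-agnostic change point detection.
arXiv:2303.10808.

\bibitem[Garsia(1965)]{garsia}
Garsia, A. M. (1965). A simple proof of E. Hopf's maximal ergodic theorem.
\emph{J. Math. Mech.} 14, 381--382.

\bibitem[Ghoshal and Shao(2026)]{gs}
Ghoshal, D. and X. Shao (2026). Resampling-free inference for time series via RKHS
embedding. arXiv:2601.13468.

\bibitem[Gordin(1969)]{gordin}
Gordin, M. I. (1969). The central limit theorem for stationary processes.
\emph{Soviet Math. Dokl.} 10, 1174--1176.

\bibitem[Hall and Heyde(1980)]{hh}
Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}.
Academic Press.

\bibitem[Kallenberg(2002)]{kallenberg}
Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd ed. Springer.

\bibitem[Kim and Ramdas(2024)]{kimramdas}
Kim, I. and A. Ramdas (2024). Dimension-agnostic inference using cross U-statistics.
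\emph{Bernoulli} 30, 683--711.

\bibitem[Lobato(2001)]{lobato}
Lobato, I. N. (2001). Testing that a dependent process is uncorrelated.
\emph{J. Amer. Statist. Assoc.} 96, 1066--1076.

\bibitem[Rio(1995)]{rio}
Rio, E. (1995). A maximal inequality and dependent Marcinkiewicz--Zygmund strong laws.
\emph{Ann. Probab.} 23, 918--937.

\bibitem[Shao(2010)]{shao}
Shao, X. (2010). A self-normalized approach to confidence interval construction in time
series. \emph{J. R. Stat. Soc. B} 72, 343--366.

\bibitem[Shao and Zhang(2010)]{shaozhang}
Shao, X. and X. Zhang (2010). Testing for change points in time series.
\emph{J. Amer. Statist. Assoc.} 105, 1228--1240.

\bibitem[Sharipov et~al.(2016)]{stw}
Sharipov, O., J. Tewes and M. Wendler (2016). Sequential block bootstrap in a Hilbert
space with application to change point analysis. \emph{Canad. J. Statist.} 44, 300--322.

\bibitem[Xie et~al.(2026)]{xie}
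Xie, P., Y. Zhang, Y. Yang and X. Shao (2026). Self-normalized conditional independence
testing for time series with conditional generators. arXiv:2612.49051.

\bibitem[Zhang and Shao(2025)]{zhangshao}
Zhang, Y. and X. Shao (2025). Hypothesis testing for a functional parameter via
self-normalization. \emph{J. Amer. Statist. Assoc.}; arXiv:2606.00887.

\end{thebibliography}

\appendix

\section{Functional Central Limit Theorem in Hilbert Space}\label{app:fclt}

Put $q=2+\delta$. We use three textbook facts.
\begin{itemize}
\item \emph{Davydov's inequality} \citep[Corollary A.2]{hh}. If real variables
$\zeta,\zeta'$ are measurable with respect to two $\sigma$-fields with mixing coefficient
$\alpha$, then $|\Cov(\zeta,\zeta')|\le8\alpha^{1-2/q}\|\zeta\|_q\|\zeta'\|_q$.
\item \emph{Tightness} \citep[Sections 3.7 and 3.10]{ek}. Suppose that $\{M_n(t)\}_n$ is
tight in $H$ for each $t$, and that for each $\epsilon>0$,
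\[
\lim_{k\to\infty}\limsup_{n\to\infty}\,
\bP\Big(\sup_{|t-t'|\le1/k}\|M_n(t)-M_n(t')\|>\epsilon\Big)=0.
\]
Then $\{M_n\}$ is tight in $D_H[0,1]$, and its limit points have continuous paths.
\item \emph{L\'evy's theorem} \citep[Theorem 13.4]{kallenberg}. A continuous real process
that starts at zero and has independent increments is Gaussian.
\end{itemize}

Davydov's inequality extends to $H$ with a different constant: if $\bE\zeta'=0$, then
\begin{equation}\label{eq:cov}
|\bE\ip{\zeta}{\zeta'}|\le8\gamma_q^2\,\alpha^{1-2/q}\|\zeta\|_q\|\zeta'\|_q,
\end{equation}
where $\gamma_q$ is the $L^q$ norm of a standard normal variable. Such a bound is known
\citep{dehling}, and it follows at once from the Gaussian averaging device of
Marcinkiewicz and Zygmund. In finite dimension, let $g$ be an independent standard
Gaussian vector, so that $\ip{\zeta}{\zeta'}=\bE_g[\ip g\zeta\ip g{\zeta'}]$. Apply the
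real inequality for fixed $g$. Then average over $g$, using H\"older's inequality,
$q\ge2$ and $\bE_g\|\ip g\zeta\|_q^q=\gamma_q^q\|\zeta\|_q^q$. Finite-rank projections give
the general case.

\subsection{A Maximal Inequality}

\begin{lemma}\label{lem:max}
Let $\{\xi_i\}$ be a centered, strictly stationary sequence in $H$ with
$\|\xi_0\|_q<\infty$ and $\sum_k\alpha(k)^{1-2/q}\le\kappa<\infty$. Put
$s_j=\xi_1+\dots+\xi_j$ and $s_n^*=\max_{0\le j\le n}\|s_j\|$. There is a constant
$C=C(q,\kappa)$ such that, for all $\lambda\ge0$,
\begin{equation}\label{eq:max}
\bE(s_n^*-\lambda)_+^2\le C\|\xi_0\|_q\sum_{j=1}^n\|\xi_j\mathbf 1\{s_n^*>\lambda\}\|_q .
\end{equation}
Consequently $\bE(s_n^*)^2\le Cn\|\xi_0\|_q^2$, and $\{(s_n^*)^2/n\}_{n\ge1}$ is uniformly
integrable.
\end{lemma}

\begin{proof}
Let $R_j=(s_j^*-\lambda)_+$ and $\phi(x)=(\|x\|-\lambda)_+^2$. If $R_j>R_{j-1}$, then
$R_j=\|s_j\|-\lambda$, and we set $a_j=(R_j-R_{j-1})s_j/\|s_j\|$. Otherwise we set $a_j=0$.
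Then $\sum_{j\le n}\|a_j\|=R_n$ and
\[
R_j^2-R_{j-1}^2\le2R_j(R_j-R_{j-1})=2\ip{a_j}{s_j}-2\lambda\|a_j\|.
\]
Sum over $j$ and substitute $s_j=s_n-\sum_{j<k\le n}\xi_k$ to obtain
\[
R_n^2+2\sum_{j<k\le n}\ip{a_j}{\xi_k}\le2R_n(\|s_n\|-\lambda)\le\tfrac12R_n^2+2\phi(s_n).
\]
The function $\phi$ is the squared distance to a ball. It is therefore convex, and its
gradient is $2$-Lipschitz and vanishes on the ball. With
$b_j=\nabla\phi(s_j)-\nabla\phi(s_{j-1})$, convexity gives
$\phi(s_n)\le\sum_{k\le n}\ip{\nabla\phi(s_k)}{\xi_k}=\sum_{j\le k\le n}\ip{b_j}{\xi_k}$.
Hence, on every sample path,
\[
R_n^2\le4\sum_{j\le n}\ip{b_j}{\xi_j}+4\sum_{j<k\le n}\ip{b_j-a_j}{\xi_k}.
\]
Both $a_j$ and $b_j$ are functions of $\xi_1,\dots,\xi_j$, and their norms are at most
$2\|\xi_j\|\mathbf 1\{s_n^*>\lambda\}$. Take expectations, using H\"older's inequality in
the first sum and \eqref{eq:cov} with $\alpha(k-j)$ in the second. This proves
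\eqref{eq:max}.

The choice $\lambda=0$ gives the moment bound, so $\sup_n\bP(s_n^*>L\sqrt n)\to0$ as
$L\to\infty$. The variables $\|\xi_j\|^q$ are integrable and identically distributed.
Thus \eqref{eq:max} with $\lambda=L\sqrt n$ gives $\sup_n\bE(s_n^*/\sqrt n-L)_+^2\to0$,
which implies uniform integrability.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fclt}}

First let $\{\xi_i\}$ be any sequence as in Lemma~\ref{lem:max}. This includes
$K(Y_i,\cdot)-\mu_P$, because $\|K(y,\cdot)\|^q=K(y,y)^{1+\delta/2}$. By Davydov's
inequality, \eqref{eq:S} converges absolutely and defines a bounded operator $S$.

\emph{Tightness.} Let $\Pi_J$ project onto the first $J$ vectors of an orthonormal basis.
Lemma~\ref{lem:max} bounds $\bE\|M_n(t)\|^2$, and applied to $(I-\Pi_J)\xi_i$ it gives
\[
\sup_n\bE\|(I-\Pi_J)M_n(t)\|^2\le C\|(I-\Pi_J)\xi_0\|_q^2\to0\qquad(J\to\infty).
\]
So $\{M_n(t)\}_n$ is tight in $H$. For $n\ge k$, cover $\{1,\dots,n\}$ by $k$ consecutive
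blocks of length $\ell=\lceil n/k\rceil\le2n/k$. By stationarity,
\[
\bP\Big(\sup_{|t-t'|\le1/k}\|M_n(t)-M_n(t')\|>3\epsilon\Big)
\le k\,\bP(s_\ell^*>\epsilon\sqrt n)
\le k\,\bP\Big(\frac{(s_\ell^*)^2}{\ell}>\frac{\epsilon^2k}2\Big).
\]
By uniform integrability, the right side tends to zero as $k\to\infty$, uniformly in
$\ell$. Hence $\{M_n\}$ is tight, with continuous limit points.

\emph{The limit.} Let $W$ be a limit point. The path of $M_n$ up to time $t$ and its
increments after time $t+\epsilon$ have mixing coefficient at most
$\alpha(\lfloor n\epsilon\rfloor)\to0$. The corresponding parts of $W$ are therefore
independent. Letting $\epsilon\downarrow0$ shows that $W$ has independent increments. By
L\'evy's theorem, each $\ip hW$ is Gaussian. Uniform integrability carries the first two
moments to the limit, so $\ip h{W(t)-W(t')}$ has mean zero and variance
$|t-t'|\ip{Sh}h$. Every limit point is thus a Brownian motion with covariance operator
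$S$, and $M_n\leadsto W$.

\emph{Estimated means.} In the independence problem, write a component of $\tilde E_i$ as
$A_i\otimes A_i'$. The factors are centered and have moments of order $2q$, so their
product has a moment of order $q$. The mixing coefficients of these sequences are at most
$\alpha(k-2m)$ for $k>2m$. The FCLT just proved therefore applies to
$\tilde E_i-\mathcal C$. With bars denoting sample means, the corresponding component of
$\sum_{i\le j}(E_i-\tilde E_i)$ is
\[
j\,\bar A\otimes\bar A'-\Big(\sum_{i\le j}A_i\Big)\otimes\bar A'
-\bar A\otimes\Big(\sum_{i\le j}A_i'\Big).
\]
For all $j\le n$, its norm is at most
$3n^{-1}\max_{l\le n}\|\sum_{i\le l}A_i\|\cdot\max_{l\le n}\|\sum_{i\le l}A_i'\|$. This is
$O_{\bP}(1)$ by Lemma~\ref{lem:max}, so it vanishes after division by $\sqrt n$.\qed

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:null}}\label{app:null}

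Let $z$ be a bounded real function on $[0,1]$ with $z(0)=0$. Let $L_rz$ be the broken line
that interpolates $z$ at $0$, $r$ and $1$, and define
\begin{gather*}
\rho_N(z,r)^2=\frac1N\sum_{j=1}^N(z-L_rz)(j/N)^2,\\
\Phi_N(z)=\frac{z(1)}{\rho_N(z,1)},\qquad
\Psi_N(z)=\max_{r=1/N,\dots,(N-1)/N}\frac{z(r)-rz(1)}{\rho_N(z,r)}.
\end{gather*}
Define $\rho,\Phi,\Psi$ in the same way, with an integral and a supremum over $[0,1]$.
Then $U=\Phi(B)$ and $G=\Psi(B)$. For $z_n(t)=Z_{1:\lfloor Nt\rfloor}$ we have
\[
\sqrt N\,U_n=\Phi_N(z_n),\qquad G_n=\Psi_N(z_n).
\]
Indeed, with $r=k/N$, the two sums in the denominator of $G_n$ run through the squares of
$z_n-L_rz_n$ at $t/N$ and at $(t-1)/N$, respectively, and this function vanishes at $r$
and $1$.

\begin{lemma}\label{lem:cont}
Let $z_n\to z$ uniformly and $N\to\infty$, with $z$ continuous. Then $\rho(z,\cdot)$ is
continuous and $\rho_N(z_n,\cdot)\to\rho(z,\cdot)$ uniformly. If $z$ is not a broken line,
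then $\Phi_N(z_n)\to\Phi(z)$ and $\Psi_N(z_n)\to\Psi(z)$.
\end{lemma}

\begin{proof}
We have $|\rho_N(z_n,r)-\rho_N(z,r)|\le2\|z_n-z\|_\infty$. The map $r\mapsto L_rz$ is
continuous from $[0,1]$ to $C[0,1]$; at the endpoints, use
$\|L_rz-L_1z\|_\infty=|z(r)-rz(1)|$. The functions $z-L_rz$ thus form a compact, hence
equicontinuous, family, and the Riemann sums converge uniformly in $r$. If $z$ is not a
broken line, the continuous function $\rho(z,\cdot)$ has a positive minimum, so the ratios
converge uniformly too.
\end{proof}

Put $u_n=\sqrt n\,\hat\mu-d_n$. This equals $(n/m_1)M_n(m_1/n)$, or
$(n/m_1)\{M_n(m_1/n)-M_n(1)+M_n(1-m_1/n)\}$ in the change point problem. Also put
\[
Q_n(t)=M_n\Big(\frac{m_1+\lfloor Nt\rfloor}n\Big)-M_n\Big(\frac{m_1}n\Big),\qquad
Q(t)=W(\eta+\tau t)-W(\eta).
\]
In the change point problem, subtract $\ip{\hat\mu}{\mu_{P_n}}$ from every $Z_k$, which
does not change $G_n$. Under $H_0$ we then have $z_n=\ip{u_n}{Q_n}$ in all three problems.
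By Skorokhod's representation and the continuity of $W$, we may assume that $M_n\to W$
uniformly, almost surely. Hence $z_n\to\ip uQ$ uniformly.

Let $\sigma(h)^2=\tau\ip{Sh}h$. For fixed $h$ with $\sigma(h)>0$, the process
$\ip hQ/\sigma(h)$ is a standard Brownian motion, by the definition of $W$. Moreover
$\sigma(u)>0$ almost surely. To see this, take an eigenvector $e$ of $S$ with a positive
eigenvalue. Then $\sigma(u)=0$ forces $Su=0$ and so $\ip ue=0$, whereas $\ip ue$ is a
nondegenerate normal variable. Finally, $u$ and $Q$ are independent, since they use
increments of $W$ over disjoint intervals. Fubini's theorem now gives
\begin{equation}\label{eq:key}
\ip uQ=\sigma(u)\,B,\qquad B\text{ a standard Brownian motion independent of }u.
\end{equation}
A Brownian path is not a broken line, and $\Phi$ and $\Psi$ ignore positive factors. By
Lemma~\ref{lem:cont}, $\Phi_N(z_n)\to\Phi(B)=U$ and $\Psi_N(z_n)\to\Psi(B)=G$.\qed

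\subsection{Proof of Theorem~\ref{thm:power}}

Keep the notation and the almost sure representation above. With a signal present,
\[
z_n=\ip{u_n+d_n}{Q_n+f_nd_n},
\]
where $f_n(t)=\lfloor Nt\rfloor/n$, or $\{\lfloor Nt\rfloor\wedge(k_0-m_1)\}/n$ in the
change point problem. In both cases $f_n\to\tau f$ uniformly.

Suppose that $d_n\to d$. Then $\sqrt n\,\hat\mu\to u+d$. The proof of \eqref{eq:key}
applies with $u+d$ in place of $u$, so $z_n\to\sigma(u+d)(B+\theta f)$ uniformly.
Lemma~\ref{lem:cont} gives the limits in part 3. The variable
$\Phi(B+\theta f)=(B(1)+\theta)/\rho(B,1)$, where $f(t)=t$, has no atoms because $B(1)$ is
independent of $(\theta,\rho(B,1))$. Part 1 is the case $d=0$, since $G$ has no atoms
either (Lemma~\ref{lem:atom}).

Suppose that $\|d_n\|\to\infty$. Then $z_n/\|d_n\|^2\to\tau f$ uniformly. For this rescaled
path, the numerator of $\Phi_N$ tends to $\tau$ and the denominator to $\rho(\tau f,1)=0$.
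In $\Psi_N$, take $r=(k_0-m_1)/N\to r_0$. The numerator tends to $\tau r_0(1-r_0)$ and the
denominator to $\rho(\tau f,r_0)=0$. Each statistic thus tends to $+\infty$.\qed

\section{Auxiliary Results}

This appendix settles two points that GS use without proof. Neither is needed in
Appendix~\ref{app:fclt} or Section~\ref{app:null}.

\subsection{Proof of Proposition~\ref{prop:nondeg}}

Let $\cF_k$ be generated by the data up to time $k$. Strong mixing makes
$\bigcap_k\cF_k$ trivial.

Consider one series with marginal $P$, and suppose that $S=0$. The quadratic form
$v(h)=\sum_k\Cov(h(Y_0),h(Y_k))$ is continuous on $L^q(P)$ by Davydov's inequality, and it
vanishes on $\cH(K)+\mathbb R$. This subspace is dense. Indeed, if
$\psi\in L^{q/(q-1)}(P)$ annihilates it, then $\psi_+P$ and $\psi_-P$ have equal masses and
equal embeddings, so $\psi=0$ because $K$ is characteristic. Hence $v(\mathbf 1_A)=0$ for
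a set $A$ with $0<P(A)<1$.

Put $\zeta_k=\mathbf 1_A(Y_k)-P(A)$. Since $\bE|\bE(\zeta_j\mid\cF_k)|\le2\alpha(j-k)$, the
series $g_k=\sum_{j>k}\bE(\zeta_j\mid\cF_k)$ converges in $L^1$. As in \citet{gordin},
$D_k=\zeta_k+g_k-g_{k-1}$ is a stationary martingale difference sequence. From
$v(\mathbf 1_A)=0$ we get $\bE|D_1+\dots+D_n|=o(\sqrt n)$. The square function inequality
\[
\lambda\,\bP\Big(\sum_{k\le n}D_k^2>\lambda^2\Big)\le3\,\bE\Big|\sum_{k\le n}D_k\Big|
\]
of \citet[Theorem 3.1]{burkholder} then shows that $n^{-1}\sum_{k\le n}D_k^2\to0$ in
probability. By stationarity and bounded convergence, $\bE(D_0^2\wedge1)=0$, so all $D_k$
vanish. Therefore $w_k=\exp(2\pi\mathrm ig_k)$ satisfies
$w_k=\exp(2\pi\mathrm iP(A))w_{k-1}$. It follows that $w_0$ is measurable with respect to
every $\cF_k$, and so is constant. Stationarity forces $\exp(2\pi\mathrm iP(A))=1$, a
contradiction.

For two independent series, choose $h\in\cH(K_1)$ and $h'\in\cH(L_{2m+1})$ such that
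$h(X_k)$ and $h'(Y_{k-m},\dots,Y_{k+m})$ are not constant. This is possible because
characteristic kernels separate points. After centering, both sequences are purely
nondeterministic, as $\bigcap_k\cF_k$ is trivial. A nonzero purely nondeterministic
sequence has a spectral density that is positive almost everywhere
\citep[Chapter XII]{doob}. By independence, the quadratic form of $S$ at
$(h\otimes h',0)$ is the sum over all lags of the product of the two autocovariances. By
Parseval's identity, this is $2\pi$ times the integral of the product of the two spectral
densities, which is positive.\qed

\subsection{Continuity of the Law of $G$}

\begin{lemma}\label{lem:atom}
The distribution of $G$ has no atoms.
\end{lemma}

\begin{proof}
A Brownian bridge takes positive values, so $G>0$ almost surely. Fix $c>0$ and let
$h_x(t)=t\wedge x$. Suppose that a continuous path $z$, not a broken line, has
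$\Psi(z)=c$, attained at $r\in(0,1)$. The inequality $h_x(r)-rh_x(1)>c\,\rho(h_x,r)$ holds
at $x=r$, where the right side is zero. It therefore holds at some rational $x\in(0,1)$.
Since $\rho(\cdot,r)$ is a seminorm, $z$ belongs to
\[
\mathcal A_x=\{z:\Psi(z)=c\text{ and }\Psi(z+sh_x)>c\text{ for all }s>0\}.
\]
This set meets each line parallel to $h_x$ at most once. The normal variable $B(x)$ is
independent of $B-B(x)h_x/x$, so $\bP(B\in\mathcal A_x)=0$. A union over rational $x$
gives $\bP(G=c)=0$.
\end{proof}

\end{document}
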